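# On the Divergence of Testing Likelihood in GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

When a flow is trained adversarially, its samples improve while its testing likelihood deteriorates. Zhang et al. (2018) traced this to a bound on the KL divergence that can become vacuous, which leaves open whether the likelihood has to deteriorate. We prove that it does for generators trained by functional gradient steps. Suppose that the discriminator has a rectified unit and that its parameters carry a bounded amount of information per step, for instance because they contain noise of any fixed size. Then the testing log-likelihood tends to minus infinity at most checkpoints. This holds for any such training rule, with unlimited data, and even if the generator starts at the true distribution. For squared ReLU discriminators in dimension $d$, the result covers step sizes $k^{-\gamma}$ for all $0\le\gamma<\frac12-\frac1{2d}$, and it is false for $\gamma>\frac12$. Deep discriminators are covered with a slightly smaller exponent. We also give a GAN that converges in Wasserstein distance to every smooth compactly supported target while its total variation distance to the target tends to one.

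## 1 Introduction

A generative adversarial network (GAN) (Goodfellow et al., 2014) compares a generated distribution $\nu$ with a true distribution $\mu$ through a set $\mathcal F$ of discriminators, typically by the neural distance
$$d_{\mathcal F}(\mu,\nu)=\sup_{f\in\mathcal F}\{\mathbb E_\mu f-\mathbb E_\nu f\}.$$
Zhang et al. (2018) showed that very small sets $\mathcal F$ control weak convergence. They also asked when a neural distance controls $\mathrm{KL}(\mu\|\nu)$, or equivalently the testing likelihood.

The question comes from experiments. Danihelka et al. (2017) and Grover et al. (2018) trained invertible generators adversarially and found that the exact likelihood keeps getting worse while the samples remain good. Zhang et al. bounded the KL divergence under a *compatibility* condition, which puts $\log(d\mu/d\nu)$ in a fixed ball of the span of $\mathcal F$, and noted that the condition is unlikely to hold in practice. The failure of an upper bound does not tell us that the likelihood is bad, or why further training should make it worse.

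We answer this for the functional gradient model of GAN training (Johnson and Zhang, 2018; Nitanda and Suzuki, 2018). At step $k$ a discriminator $f_{\theta_k}$ is selected, and each generated point moves along its gradient:
$$g_k(x)=x+\eta_k\nabla f_{\theta_k}(x),\qquad \nu_k=(g_k)_\#\nu_{k-1}.\tag{1}$$
The generator is a normalizing flow, so its likelihood is well defined. The difficulty is feedback. The discriminator sees the current generator and tries to correct it, so it might repair whatever earlier steps did to the density.

**Contribution.** We show that this repair is impossible with bounded information.

1. The testing log-likelihood diverges under every training rule with bounded information per step, unless the step sizes decay almost as fast as $k^{-1/2}$ (Theorem 2.2). Our exponent tends to $1/2$ with the dimension, and $1/2$ cannot be exceeded (Proposition 2.4).
2. With random features and a constant step size, the generator either collapses onto very low-dimensional structure or concentrates on a set of exponentially small volume (Theorem 2.3).
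3. The GAN loss can be blind to the damage. For every smooth compactly supported target, a single-neuron GAN converges in Wasserstein distance and becomes singular to the target along the same run (Section 3).

### 1.1 Notations

We work in $\mathbb R^d$ with $d\ge2$. We write $B_R$ for the centered ball of radius $R$, $|U|$ for Lebesgue measure, and $u_+=\max(u,0)$. The measures $\mu$ and $\nu_k$ have densities $\rho_\mu$ and $\rho_k$, and $\rho_0$ is arbitrary. Total variation (TV) takes values in $[0,1]$, and $W_1$ is the Wasserstein-1 distance.

A run has $n$ steps with deterministic step sizes satisfying
$$\eta_*n^{-\gamma}\le\eta_k\le 1/4\qquad(k\le n),\tag{2}$$
where $\eta_*>0$ and $\gamma\ge0$ are fixed. This includes constant steps and $\eta_k=\eta_*k^{-\gamma}$. The *checkpoint* $N$ is uniform on $\{0,\dots,n-1\}$ and independent of the run.

For $A\geq1$, a finite measure $F$ is *$(s,A)$-spread* if $(F\otimes F)\{|x-y|\le t\}\le At^s$ for all $t>0$. This is a quantitative form of having correlation dimension at least $s$.

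## 2 Testing likelihood under adversarial training

We single out one first-layer unit of the discriminator. Its hyperplane is $H=(w,b)$ with $|w|=1$, and we put $\ell(x)=w\cdot x-b$. All other parameters are denoted by $\omega$, so $\theta=(H,\omega)$. Let $\tilde f_\omega$ be the discriminator with this unit switched off. We consider two classes, built from the rectified powers $u_+^\alpha$ studied by Zhang et al.

**Shallow discriminators ($\alpha=2$).** For any fixed width $W\ge1$,
$$f_\theta(x)=\frac1{2W}\sum_{j=1}^W a_j(w_j\cdot x-b_j)_+^2,\qquad |a_j|\le1,\quad |w_j|=1.$$
Here $H=(w_1,b_1)$, and we set $a_\omega(x)=a_1/W$.

**Deep discriminators (integer $\alpha\ge3$).** Here $f_\theta(x)=\Phi_\omega(\sigma(\ell(x)),x)$, where $\sigma\in C^2$ equals $u_+^\alpha/(\alpha(\alpha-1))$ for $u\le1$. The first and second derivatives of $\Phi_\omega(z,x)$ are bounded and Lipschitz on bounded sets, uniformly in $\omega$. The Hessians of $f_\theta$ and of $\tilde f_\omega=\Phi_\omega(0,\cdot)$ have operator norm at most one. We set $a_\omega(x)=\partial_z\Phi_\omega(0,x)$.

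After rescaling, the second class contains networks of any fixed depth and width that have one such unit and bounded weights, and whose activations have a bounded first derivative and a bounded Lipschitz second derivative. In both classes the update (1) is a bi-Lipschitz bijection.

Fix a reference law $Q=Q_H\otimes Q_\omega$ on the parameters. Under $Q_H$, the direction $w$ is uniform and $b$ is independent of it with a bounded density $q$. In the shallow class, each $b_j$ has a uniformly bounded density given $w_j$. We assume that the chosen unit is connected to the output, in the sense that for some $\lambda>0$,
$$Q_\omega(|a_\omega(x)|\le t)\le Ct^\lambda\qquad\text{for all }x\text{ and }t>0.\tag{3}$$
For example, (3) holds if $a_1$ is a sign or is uniform on $[-1,1]$. In the deep class it holds if the unit has a skip connection to the output with an independent uniform weight.

**Definition 2.1.** A training rule has *bounded information* if, for some constant $\Lambda$,
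$$\mathrm{KL}\big(\mathrm{Law}(\theta_1,\dots,\theta_n)\,\|\,Q^{\otimes n}\big)\le\Lambda n .$$
It has *fresh features* if each $H_k$ has law $Q_H$ and is independent of $\theta_1,\dots,\theta_{k-1}$, and $q$ is bounded away from zero on bounded sets.

A rule has bounded information whenever the conditional law of $\theta_k$ given the past has density at most $e^\Lambda$ with respect to $Q$. Here are three examples.

1. *Random features.* Draw the hyperplanes afresh and choose the signs $a_j$ in any way. Then $\Lambda=W\log2$.
2. *Random search.* Draw $P$ candidates from $Q$ and keep the best by any criterion. Then $\Lambda=\log P$.
3. *Noisy training.* Run any optimizer with bounded iterates, and perturb its output by fresh noise that is uniform on a neighborhood of fixed size. With $Q$ uniform on a bounded region, $\Lambda$ is finite however small the neighborhood is.

The rule may know $\mu$ and $\nu_k$ exactly and may use unlimited computation.

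Put
$$\beta=2\alpha-3,\qquad \gamma_s=\frac12-\frac{\beta}{2s}\quad(s>\beta).$$

**Theorem 2.2.** *Let $d>\beta$ and $0\le\gamma<\gamma_d$, and let the training rule have bounded information.*

*(i) Assume that $Q_H$-almost every hyperplane meets $\{\rho_\mu>0\}$ in a set of positive area, as happens when $\rho_\mu>0$ everywhere. For every $\delta>0$ there is $c>0$ such that, for all large $n$,*
$$\mathbb P\big(\mathrm{KL}(\mu\|\nu_N)\ge c\log n\big)\ge1-\delta .$$

*(ii) Assume instead that the features are fresh. There is $c>0$, depending only on $d,\alpha,\gamma,\lambda$, such that for every $\mu$ with a density,*
$$\mu\{x:\rho_N(x)\ge n^{-c}\}\to0\quad\text{in probability.}$$
*In particular, $\mathrm{TV}(\mu,\nu_N)\to1$ in probability, and $\mathrm{KL}(\mu\|\nu_N)\ge\frac c2\log n$ with probability tending to one.*

**Remark 2.1.** The theorem allows $\nu_0=\mu$, and its range of step sizes does not depend on $\Lambda$. Thus the divergence is not caused by misspecification or overfitting, and no fixed increase in the precision of the discriminator removes it. By Proposition 2.9 of Zhang et al. (2018), their compatibility coefficient must grow at least like $\log n$ along the run, for every uniformly bounded set $\mathcal F$.

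**Remark 2.2.** We omit $\alpha=1$ because (1) is then not a bijection. One step with a single ReLU of positive weight already leaves a slab of zero density.

**Where the mass goes.** Grover et al. (2018) observed that adversarial training drives the log-determinant of the generator far down. The next result gives a rate for this loss of volume.

**Theorem 2.3.** *Let $\beta<s\le d$ and $0\le\gamma<\gamma_s$. Let the rule have bounded information and fresh features. For all $\delta,R>0$ and $A\ge1$ there is $c>0$ such that, for all large $n$, the following holds with probability at least $1-\delta$. Either $\nu_N$ is not $(s,A)$-spread, or*
$$\nu_N\big\{x\in B_R:\ \rho_N(x)\le\exp(c\,n^{1-\gamma/\gamma_s})\big\}<\delta .$$

For $\alpha=2$ and a constant step size, we may take any $s>1$. A generator that stays spread in any dimension above one must then put nearly all of its mass in $B_R$ on a set of volume at most $e^{-cn}$.

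**The range of step sizes.** The exponent $\gamma_d$ is within $\beta/(2d)$ of the best possible.

**Proposition 2.4.** *Let $\alpha=2$, $W=1$ and $\nu_0=\mu=\mathcal N(0,I)$. Let the $\theta_k$ be i.i.d., with a fair sign $a_1$ independent of $H$ and with $\mathbb Eb^2<\infty$. If $\sum_k\eta_k^2<\infty$, then $\sup_n\mathbb E\,\mathrm{KL}(\mu\|\nu_n)<\infty$. Hence Theorem 2.2 is false for every $\gamma>1/2$.*

### 2.1 Why feedback cannot repair the density

Both theorems follow from one finite-time estimate. Write $S_r(H)=\{x:r/2<\ell(x)<r\}$ for a thin slab next to $H$.

**Proposition 2.5.** *Let $\beta<s\le d$ and $R>0$, and let the rule have bounded information. There are constants $L_0,L$, depending only on $s,\alpha,\lambda$, and constants $C,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $K\ge1$, and put*
$$\eta=\min_{k\le n}\eta_k,\qquad r=\varepsilon^{L_0}\eta^{2/(s-\beta)}.$$
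*Call step $k$ active if $\min(\rho_{k-1},K)\,dx$ is $(s,1/\varepsilon)$-spread and*
$$\nu_{k-1}\big(S_r(H_k)\cap B_R\cap\{\rho_{k-1}\le K/2\}\big)\ge\varepsilon r .$$
*Then*
$$\mathbb E\,\#\{k\le n:\ k\text{ is active}\}\le C\,\frac{n+\varepsilon^{-L}\eta^{-1/\gamma_s}\log(2nK)}{\log(1/\varepsilon)} .\tag{4}$$

The idea is as follows. An active step leaves a crease in the density along $H_k$. A spread measure is creased along very few hyperplanes, so about $\eta^{-1/\gamma_s}$ generated points, together with their density levels, locate $H_k$ within a set of $Q_H$-measure $\varepsilon$.

Since the updates are invertible, the *same* points can be traced backward to locate one hyperplane after another. Describing the points once therefore saves $\log(1/\varepsilon)$ nats at each active step in describing the run. Definition 2.1 limits the total saving to $\Lambda n$. So few steps are active, although a generator with good likelihood would make most steps active. The proofs are in Appendix A.

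## 3 Convergence of the samples

Section 2 did not use the form of the training objective. We now show that an adversarial objective can report complete success while the likelihood diverges.

Let $\rho_\mu\in C^1$ be supported in $B_{R_0}$. We use the single-neuron discriminator $a\,\ell(x)_+^2/2$ with $a=\pm1$, and take $q(b)=\frac32(1+|b|)^{-4}$. The sign will be chosen so that the mean update is essentially that of an MMD-GAN with a Gaussian kernel.

Let $\varphi_h$ be the density of $\mathcal N(0,h^2I)$, and let $\kappa_h=\varphi_h*\varphi_h$. Fourier inversion in polar coordinates gives, for a constant $c_d$,
$$\kappa_h(x)=\mathbb E_w\,u_h(w\cdot x),\qquad u_h(v)=c_d\int_{\mathbb R}|t|^{d-1}e^{-h^2t^2}\cos(tv)\,dt .$$
Define $\Xi_h(y;H)=u_h'''(b-w\cdot y)/q(b)$. For $0<\gamma<1$ and $\eta_*\le1/4$, put $\zeta=\min(\gamma,1-\gamma)/6$ and
$$\eta_k=\eta_*k^{-\gamma},\qquad h_k=1/\lceil\log_2(k+1)\rceil,\qquad R_k=k^\zeta .$$

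At step $k$, draw independently a hyperplane $H_k=(w,b)\sim Q_H$, a real sample $Y\sim\mu$ and a generated sample $Y'\sim\nu_{k-1}$. Choose a random sign whose mean is
$$k^{-5\zeta}\Big[\Xi_{h_k}(Y;H_k)-\mathbf 1_{\{|Y'|\le R_k\}}\Xi_{h_k}(Y';H_k)-\mathbf 1_{\{b>R_0\}}\Big],\tag{5}$$
clipped to $[-1,1]$, and apply (1). The last term pushes points outside $B_{R_0}$ inward. Apart from the radius $R_0$, the rule uses $\mu$ only through samples.

**Theorem 3.1.** *If $\nu_0$ has finite second moment and finite differential entropy, then $W_1(\mu,\nu_N)\to0$ in probability.*

The proof is in Appendix B. The rule has fresh features and $\Lambda=\log2$, so Theorem 2.2(ii) applies to the same run.

**Corollary 3.2.** *If in addition $0<\gamma<\frac12-\frac1{2d}$, then, in probability,*
$$W_1(\mu,\nu_N)\to0,\qquad \mathrm{TV}(\mu,\nu_N)\to1,\qquad \mathrm{KL}(\mu\|\nu_N)\to\infty .$$

In particular, every neural distance defined by uniformly Lipschitz discriminators tends to zero along this run.

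## 4 Related work

Theis et al. (2016) gave examples of distributions with good samples and poor likelihood. Zhang et al. (2018), Bai et al. (2019) and Puchkin et al. (2021) bound divergences of GAN estimators when the generators have regular densities that the discriminators can represent. Our results concern the iterates of training, and show that such regularity is lost.

Johnson and Zhang (2018) introduced the compositional training scheme that we use. They show that a step reduces the KL divergence, up to error terms, if the discriminator is close to the log-density ratio, and they use steps of order $n^{-1/2}$. Theorem 2.2 is a lower bound for slightly larger steps and discriminators with bounded information. Convergence of related schemes in weak metrics is studied by Arbel et al. (2019) and Thurin et al. (2026). The entropy estimate in Appendix B is a discrete version of one used for the blob method (Lions and Mas-Gallic, 2001; Carrillo et al., 2019).

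For *independent* random maps, volume contraction and its relation to entropy are classical (Furstenberg, 1963; Ledrappier and Young, 1988; Baxendale, 1989). That theory suggested our results, but the maps in (1) depend on the measure that they transport. Data-rate theorems also compare volume with information (Nair and Evans, 2004; Kawan and Yüksel, 2019). They give finite thresholds for stabilizing a finite-dimensional state, whereas here no finite rate suffices.

Our proof uses the measure-preserving extension of Maharam (1964) and ridgelet test functions (Candès, 1999). For $\alpha=2$, the exponent $\frac12-\frac1{2d}$ is that of halfspace discrepancy (Alexander, 1990). This is natural, since the log-Jacobian of one step is a multiple of the indicator of a halfspace.

## 5 Conclusions

In functional gradient training with rectified discriminators, the loss of testing likelihood is a consequence of the updates themselves, and weak losses need not detect it. Within this model, avoiding it requires rapidly shrinking updates or an unbounded amount of information per step.

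Several questions remain. We have not closed the gap between $\gamma_d$ and $1/2$, and the rate $\log n$ may be far from the truth for specific algorithms. Our proof needs a rectified unit and does not cover analytic activations. Finally, the experiments that motivated this work use generators of fixed architecture, for which (1) is an idealization.

## A Proof of results in Section 2

Constants $C,c>0$ may depend on $d,s,R,\Lambda,Q$ and the discriminator class. In the lemmas and in the proof of Proposition 2.5, they do not depend on $n,\varepsilon,A,K,r$, the step sizes or $\rho_0$.

We use the Donsker–Varadhan inequality. For any nonnegative function $X$ of $\theta_1,\dots,\theta_n$,
$$\mathbb EX\le\Lambda n+\log\mathbb E_{Q^{\otimes n}}e^X.\tag{6}$$
It remains valid if $X$ also depends on independent randomness that has the same law on both sides.

**Lemma A.1.** *Let $\mathcal B_k$ be sets of parameters, determined by $\theta_1,\dots,\theta_{k-1}$, with $Q(\mathcal B_k)\le\delta<1$. Then*
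$$\mathbb E\#\{k\le n:\theta_k\in\mathcal B_k\}\le(\Lambda+1)n/\log(1/\delta).$$

*Proof.* Let $X$ be the count multiplied by $\log(1/\delta)$. Successive conditioning gives $\mathbb E_{Q^{\otimes n}}e^X\le2^n$. Apply (6). ∎

**Lemma A.2.** *Let $\phi$ be a fixed bounded function supported in $[-5,5]$ whose moments of order less than $j$ vanish, where $j\ge0$. Let $F$ be a signed measure such that $|F|$ has mass at most $C$ and is $(s,A)$-spread. Suppose that $0\le s'\le s$ and $s'<2j+1$, or that $s'=2j+1<s$. Then for $r\le1$,*
$$\mathbb E_{Q_H}\Big(\int\phi(\ell/r)\,dF\Big)^2\le CA\,r^{1+s'} .$$

*Proof.* Bound $q$ by a constant, expand the square and integrate over $b\in\mathbb R$. This gives the bound
$$Cr\iint\big|\mathbb E_w\Psi(w\cdot(x-y)/r)\big|\,d|F|(x)\,d|F|(y),\qquad \Psi(v)=\int\phi(u)\phi(u+v)\,du .$$
The function $\Psi$ is supported in $[-10,10]$. Its moments of order less than $2j$ vanish because $\widehat\Psi=|\widehat\phi|^2$.

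One coordinate of $w$ has a density $\pi$ that is smooth on $[-1/2,1/2]$. If $t=|x-y|/r\ge20$, the inner expectation is $t^{-1}\int\Psi(v)\pi(v/t)\,dv$, which is $O(t^{-2j-1})$ by Taylor's formula. So it is at most $C(1+t)^{-2j-1}$ for all $t$. Splitting into dyadic distances bounds the double integral by
$$C\sum_{i\ge0}2^{-i(2j+1)}\min\{A(2^ir)^s,1\}\le CAr^{s'}.\qquad∎$$

### A.1 The trace left by one step

Fix a smooth $\psi$ supported in $[-3,3]$ that is nonnegative on $[0,\infty)$, equals one on $[0,2]$, and has vanishing moments of order less than $d$. The moments can be adjusted by adding a function supported in $(-3,-1)$. Fix a Lipschitz cutoff $0\le\chi\le1$ that equals one on $B_R$ and vanishes outside $B_{R+1}$. For a probability density $\rho$, define
$$T(H,\omega;\rho)=\int\psi(\ell(x)/r)\,\chi(x)a_\omega(x)\,\min(\rho(x),K)\,dx .$$

For a step size $\eta\le1/4$, let
$$g=\mathrm{id}+\eta\nabla f_\theta,\qquad \tilde g=\mathrm{id}+\eta\nabla\tilde f_\omega,\qquad \Gamma=\tilde g^{-1}\circ g .$$
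The map $\Gamma$ isolates the effect of the chosen unit. It and its inverse are $\frac53$-Lipschitz, and it is the identity on $\{\ell\le0\}$. Hence it preserves $\{\ell>0\}$ and changes $\ell$ by a factor in $[\frac35,\frac53]$. Put $s_*=\min(s,2)$.

**Lemma A.3.** *Suppose that $F=\min(\rho,K)$ is $(s,A)$-spread, and let $\rho'$ be the density of $\Gamma_\#(\rho\,dx)$. For $r$ smaller than a constant,*
$$T(H,\omega;\rho)-T(H,\omega;\rho')\ \ge\ c\,\eta r^{\alpha-2}\int_{S_r(H)\cap B_R\cap\{\rho\le K/2\}}a_\omega^2\,\rho\,dx-\mathrm{Err}(\theta),$$
*where $\mathrm{Err}\ge0$ and $\mathbb E_Q\mathrm{Err}\le C\sqrt A\,\eta\,r^{\alpha-1}r^{(s_*-1)/2}$.*

*Proof.* Write $u=\ell(x)/r$, $u'=\ell(\Gamma x)/r$ and $J=\det D\Gamma(x)$. A change of variables gives
$$T(H,\omega;\rho')=\int\psi(u')\,(\chi a_\omega)(\Gamma x)\,\min(\rho,JK)\,dx,$$
and $\min(\rho,JK)\le CF$. Only the set $\Sigma=\{0<\ell\le5r\}\cap B_{R+2}$ contributes to the difference of the two statistics. On this set,
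$$|\Gamma x-x|\le\tfrac43\eta\,|\nabla f_\theta(x)-\nabla\tilde f_\omega(x)|\le C\eta r^{\alpha-1}.\tag{7}$$

Call a term *negligible* if its absolute value has $Q$-expectation at most $C\eta r^\alpha$. Such terms can be absorbed in $\mathrm{Err}$. Since $\mathbb E_Q\int_\Sigma F\le Cr$, a pointwise error $O(\eta r^{\alpha-1}F)$ in the integrand is negligible. In particular, by (7) we may replace $(\chi a_\omega)(\Gamma x)$ with $(\chi a_\omega)(x)$.

Up to negligible terms, $T(H,\omega;\rho')-T(H,\omega;\rho)$ is therefore $\mathrm I+\mathrm{II}$, where
$$\mathrm I=\int_\Sigma\psi(u')\chi a_\omega\big[\min(\rho,JK)-JF\big],\qquad \mathrm{II}=\int_\Sigma\big[J\psi(u')-\psi(u)\big]\chi a_\omega F .$$
Define
$$z(x)=\eta r^{\alpha-2}a_\omega(x)\,w^\top D\tilde g(x)^{-1}w,\qquad J_0=1+zu^{\alpha-2},\qquad \psi_1(u)=\mathbf 1_{\{u>0\}}\frac{(u^{\alpha-1}\psi(u))'}{\alpha-1}.$$
The quadratic form in $z$ lies in $[\frac45,\frac43]$, and $\int\psi_1=0$. For each class we show that $J$ may be replaced with $J_0$ and that $\mathrm{II}$ can be absorbed in $\mathrm{Err}$.

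*Deep class.* On $\Sigma$, the chain rule gives
$$\nabla(f_\theta-\tilde f_\omega)=\frac{a_\omega\ell^{\alpha-1}}{\alpha-1}w+O(r^\alpha),\qquad \nabla^2(f_\theta-\tilde f_\omega)=a_\omega\ell^{\alpha-2}ww^\top+O(r^{\alpha-1}).$$
We have $\tilde g(\Gamma x)=g(x)$ and $J=\det Dg(x)/\det D\tilde g(\Gamma x)$, and $D\tilde g$ is locally Lipschitz. Together with (7), this yields
$$u'=u+\frac{zu^{\alpha-1}}{\alpha-1}+O(\eta r^{\alpha-1}),\qquad J=J_0+O(\eta r^{\alpha-1}).$$
The bracket in $\mathrm I$ is $CF$-Lipschitz in $J$ for $J\ge c$, so replacing $J$ with $J_0$ is negligible.

As $\alpha\ge3$, we have $z^2=O(\eta r^{\alpha-1})$, and hence $J\psi(u')-\psi(u)=z\psi_1(u)+O(\eta r^{\alpha-1})$. Up to a negligible term,
$$\mathrm{II}=\eta r^{\alpha-2}\sum_{i,i'}w_iw_{i'}\int\psi_1(\ell/r)\,\chi a_\omega^2\,\big((D\tilde g)^{-1}\big)_{ii'}F\,dx .$$
The factor multiplying $\psi_1$ in each integral does not depend on $H$ and is bounded by $CF$. Lemma A.2 with $j=1$ and $s'=s_*$ gives the required bound.

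*Shallow class.* The other hyperplanes cut $\mathbb R^d$ into at most $2^W$ cells, and $\tilde g$ is affine on each cell. By (7), $x$ and $\Gamma x$ lie in the same cell unless $x$ is within $C\eta r$ of another hyperplane. Averaging first over $b$ and then over the other offsets shows that these points of $\Sigma$ have expected $F$-mass at most $C\eta r^2$. Their contribution is negligible.

At all other points of $\Sigma$ we have $\Gamma x=x+\eta a_\omega\ell(x)(D\tilde g)^{-1}w$. Thus $J=J_0=1+z$ and $u'=(1+z)u$. At a negligible cost we use these formulas on all of $\Sigma$. The function $z$ is constant on each cell, and $|z|\le4\eta/3\le1/3$. For $u>0$,
$$(1+z)\psi((1+z)u)-\psi(u)=\int_1^{1+z}\psi_1(vu)\,dv .$$
Therefore
$$|\mathrm{II}|\le\sum_{\text{cells }U}\int_{|v-1|\le4\eta/3}\Big|\int_U\psi_1(v\ell/r)\,\chi a_\omega F\,dx\Big|\,dv .$$
The cells do not depend on $H$, so Lemma A.2 with $j=1$ and $s'=s_*$ again gives the required bound.

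*The main term.* The bracket in $\mathrm I$ is now $J_0[\min(\rho/J_0,K)-\min(\rho,K)]$. Its sign is opposite to that of $J_0-1$, and hence to that of $a_\omega$. Also $\psi(u')\ge0$, so the integrand is nonpositive everywhere. On $S_r(H)\cap B_R\cap\{\rho\le K/2\}$ we have $\psi(u')\chi=1$ and $J_0\ge1/2$. There the bracket equals $-zu^{\alpha-2}\rho$ with $u>1/2$. This proves the lemma. ∎

### A.2 Proof of Proposition 2.5

Put $\vartheta=\varepsilon^{2+4/\lambda}$ and $L_0=4(2+4/\lambda)/\min(s-\beta,1)$. Then
$$r^{(s-\beta)/2}\le\vartheta^2\eta,\qquad r^{(s_*-1)/2}\le\vartheta^2 .\tag{8}$$
Set
$$\tau=\vartheta\eta r^{\alpha-1},\qquad M=\lceil r/(\varepsilon\tau)^2\rceil .$$
Since $r/\tau^2=\vartheta^{-2}\eta^{-2}r^{-\beta}$, we have $M\le\varepsilon^{-L}\eta^{-1/\gamma_s}$ for a suitable $L$.

If $\min(\rho,K)$ is $(s,C/\varepsilon)$-spread, then Lemma A.2 with $j=d$ and (8) give, for every $\omega$,
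$$\mathbb E_{Q_H}T(H,\omega;\rho)^2\le C\varepsilon^{-1}r^{2\alpha-2}r^{s-\beta}\le C\varepsilon^3\tau^2 .\tag{9}$$

**Step 1: an active step has a large statistic.** Suppose that $\min(\rho_{k-1},K)$ is $(s,1/\varepsilon)$-spread. Call $\theta$ *typical* at step $k$ if
$$\nu_{k-1}(|\ell|\le5r)\le r/\varepsilon,\qquad \nu_{k-1}\big(S_r(H)\cap\{|a_\omega|\le\varepsilon^{2/\lambda}\}\big)\le\varepsilon r/2,$$
$$|T(H,\omega;\rho_{k-1})|\le\tau,\qquad \mathrm{Err}(\theta)\le\vartheta\eta_kr^{\alpha-1}.$$
Here $\mathrm{Err}$ comes from Lemma A.3 with step size $\eta_k$. By Markov's inequality, each condition fails with $Q$-probability at most $C\varepsilon$. The first uses the boundedness of $q$, the second also uses (3), the third uses (9), and the fourth uses (8). By Lemma A.1, the expected number of active steps with atypical $\theta_k$ is at most $Cn/\log(1/\varepsilon)$.

Let $\rho'_k$ be the density of $(\Gamma_k)_\#\nu_{k-1}$. At an active step with typical $\theta_k$, the main term in Lemma A.3 is at least $c\varepsilon^{-1}\vartheta\eta_kr^{\alpha-1}$. For small $\varepsilon$ we obtain
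$$|T(H_k,\omega_k;\rho'_k)|\ge2\tau .\tag{10}$$
Moreover, $\min(\rho'_k,K)\,dx\le C(\Gamma_k)_\#(\min(\rho_{k-1},K)\,dx)$, and $\Gamma_k$ is bi-Lipschitz. So (9) also applies to the fixed density $\rho'_k$, with $H$ drawn anew.

**Step 2: particles locate the hyperplane.** Lift each of the maps $g_k$ and $\tilde g_k$ to $\mathbb R^d\times(0,\infty)$ by
$$(x,t)\mapsto\big(g(x),\,t/\det Dg(x)\big),$$
and use the same letter for the lift. In the shallow class, we define the determinant everywhere by taking $\mathbf 1_{\{u>0\}}$ as the derivative of $u_+$. The lifts are bijections that preserve Lebesgue measure. They carry the region under a density onto the region under its pushforward.

Draw $Z_0^1,\dots,Z_0^M$ independently and uniformly from $\{0<t<\rho_0(x)\}$, independently of the run. Put
$$Z_k^i=g_kZ_{k-1}^i,\qquad P_k^i=(x_k^i,t_k^i)=\tilde g_k^{-1}Z_k^i .$$
Given the run, $P_k^1,\dots,P_k^M$ are independent and uniform on the region under $\rho'_k$. For any hyperplane $H$, define
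$$\widehat T_k(H)=\frac1M\sum_{i=1}^M\psi(\ell(x_k^i)/r)\,(\chi a_{\omega_k})(x_k^i)\,\mathbf 1_{\{t_k^i<K\}},\qquad \mathcal L_k=\{H:|\widehat T_k(H)|\ge\tau\}.$$
Call step $k$ *exposed* if $H_k\in\mathcal L_k$ and $Q_H(\mathcal L_k)\le\varepsilon$.

Condition on the run, and consider an active step with typical $\theta_k$. The variable $\widehat T_k(H)$ has mean $T(H,\omega_k;\rho'_k)$ and variance at most $CM^{-1}\int_{|\ell|\le3r}\rho'_k$.

- At $H=H_k$, the variance is at most $Cr/(\varepsilon M)\le C\varepsilon\tau^2$. By (10) and Chebyshev's inequality, $H_k\notin\mathcal L_k$ has probability at most $C\varepsilon$.
- Averaged over $H\sim Q_H$, the variance is at most $Cr/M\le C\varepsilon^2\tau^2$. With (9), this gives $\mathbb EQ_H(\mathcal L_k)\le C\varepsilon^2$. So $Q_H(\mathcal L_k)>\varepsilon$ has probability at most $C\varepsilon$.

For small $\varepsilon$, such a step is exposed with conditional probability at least $1/2$.

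**Step 3: few steps are exposed.** Let $X$ be the number of exposed steps, and let $\mathcal D=B_{R+1}\times(0,K)$. We claim that when the parameters have law $Q^{\otimes n}$,
$$\mathbb E\,\varepsilon^{-X}\le2^n(1+n|\mathcal D|)^M .\tag{11}$$

Let $k_i$ be the last $k\in\{1,\dots,n\}$ with $P_k^i\in\mathcal D$, and put $k_i=0$ if there is none. Particle $i$ contributes nothing to $\widehat T_k$ when $k>k_i$. Split the expectation according to the value of $(k_1,\dots,k_M)$, and fix the parameters.

For each $i$ with $k_i\ge1$, change variables from $Z_0^i$ to $y_i=P^i_{k_i}\in\mathcal D$. This change preserves Lebesgue measure. The particles with $k_i=0$ do not affect $X$, and they integrate to at most one. The term in question is therefore at most
$$\int\mathbb E_{Q^{\otimes n}}\big[\varepsilon^{-X_y}\big]\prod_{i:k_i\ge1}\mathbf 1_{\mathcal D}(y_i)\,dy_i .$$
Here $X_y$ is the number of exposed steps when $\widehat T_k$ is computed from the particles with $k_i\ge k$, traced backward from the fixed points $y_i$.

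The backward recursion is
$$P_k^i=\tilde g_k^{-1}\,g_{k+1}^{-1}\,\tilde g_{k+1}\,P_{k+1}^i ,$$
and $\tilde g_k$ does not involve $H_k$. So for fixed $y$, the list $\mathcal L_k$ depends only on $\omega_k,\theta_{k+1},\dots,\theta_n$. Given these variables, step $k$ is exposed with probability at most $\varepsilon$. Integrating out $\theta_1,\theta_2,\dots,\theta_n$ in this order gives $\mathbb E_{Q^{\otimes n}}\varepsilon^{-X_y}\le2^n$. Integrating over $y$ and summing over $(k_1,\dots,k_M)$ proves (11).

By (6) and (11), under the actual training rule,
$$\mathbb EX\le\frac{(\Lambda+1)n+M\log(1+n|\mathcal D|)}{\log(1/\varepsilon)} .$$
By Steps 1 and 2, the expected number of active steps is at most $2\mathbb EX+Cn/\log(1/\varepsilon)$. This proves (4). ∎

### A.3 Proofs of the theorems and of Proposition 2.4

The negative part of $\log(\rho_\mu/\rho)$ has $\mu$-integral at most one. Hence, for any $\nu$ with density $\rho$ and any $0<t<1$,
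$$\mathrm{KL}(\mu\|\nu)\ge\mu\{\rho\le t\rho_\mu\}\log(1/t)-1.\tag{12}$$

Next, suppose that $q$ is bounded away from zero on bounded sets. Let $F$ be an $(s,A)$-spread measure on $B_R$ of mass $p\le C$, where $s>1$. Then $\mathbb E_{Q_H}F(S_r(H))\ge cpr$. By Lemma A.2 with $j=0$ and $s'=1$, the second moment is at most $CAr^2$. The Paley–Zygmund inequality gives
$$Q_H\big(F(S_r(H))\ge cpr\big)\ge cp^2/A.\tag{13}$$

*Proof of Theorem 2.2.* Take $s=d$ and $\varepsilon=n^{-c_0}$, where $c_0>0$ satisfies $Lc_0+\gamma/\gamma_d<1$. For fixed $K$, the measure $\min(\rho_k,K)\,dx$ is always $(d,CK)$-spread, so the spread condition holds for large $n$. By (2) and (4), for fixed $K$ and $R$,
$$\mathbb P(\text{step }N+1\text{ is active})=O(1/\log n).\tag{14}$$

(i) Choose $\delta_0\in(0,1/2)$ with $(\Lambda+1)/\log(1/(2\delta_0))\le\delta/2$. Let $U=\{x\in B_R:\rho_\mu(x)\ge1/R\}$. For $R$ large and $v>0$ small, the section $U\cap H$ has area greater than $6v$ outside a set of $Q_H$-measure $\delta_0/2$. By Lebesgue differentiation in $b$, for all small $r$ we have $|S_r(H)\cap U|\ge2vr$ outside a set of $Q_H$-measure $\delta_0$.

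Put $t=R\varepsilon/v$, and suppose that
$$\mathrm{KL}(\mu\|\nu_{k-1})\le\delta_1\log(1/t)-1.\tag{15}$$
By (12), the set
$$U'=\{x\in U:\rho_{k-1}(x)\le\varepsilon/v\ \text{ or }\ \rho_{k-1}(x)>K/2\}$$
has volume at most $R\delta_1+2/K$. Also $\mathbb E_{Q_H}|S_r(H)\cap U'|\le Cr|U'|$. We can thus fix $\delta_1$ small and $K$ large, independently of $n$, so that $|S_r(H)\cap U'|\le vr$ outside a set of measure $\delta_0$.

If $H_k$ avoids both exceptional sets, then $S_r(H_k)\cap(U\setminus U')$ has $\nu_{k-1}$-mass at least $\varepsilon r$, and step $k$ is active. By Lemma A.1 and (14), inequality (15) holds at $k=N+1$ with probability at most $\delta/2+o(1)$. This proves (i) with $c=\delta_1c_0/2$.

(ii) Fix $R>0$ and $\delta\in(0,1)$. Put $K=2/\delta$ and $U_k=\{x\in B_R:\sqrt\varepsilon\le\rho_k(x)\le K/2\}$. Suppose that $|U_{k-1}|\ge\delta$, and apply (13) to Lebesgue measure on $U_{k-1}$. With conditional probability at least $c\delta^2$,
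$$\nu_{k-1}(S_r(H_k)\cap U_{k-1})\ge c\delta\sqrt\varepsilon\,r,$$
which makes step $k$ active for large $n$. By (14), $\mathbb P(|U_N|\ge\delta)\to0$.

Since $|\{\rho_N>K/2\}|\le\delta$ and $\delta$ is arbitrary, the volume of $\{x\in B_R:\rho_N(x)\ge n^{-c_0/2}\}$ tends to zero in probability. As $R$ is arbitrary and $\mu$ has a density, the first claim follows with $c=c_0/2$. The claim on KL follows from (12) with $t=n^{-3c/4}$. The claim on TV follows from
$$1-\mathrm{TV}(\mu,\nu_N)\le\mu\{\rho_N\ge n^{-c}\}+\int\min(\rho_\mu,n^{-c}).\qquad∎$$

*Proof of Theorem 2.3.* For a constant $\varepsilon$ to be chosen, put $c_1=\varepsilon^L\eta_*^{1/\gamma_s}$ and $K=2\exp(c_1n^{1-\gamma/\gamma_s})$. For large $n$, (4) shows that step $N+1$ is active with probability at most $C/\log(1/\varepsilon)$.

Suppose that $\nu_{k-1}$ is $(s,A)$-spread and gives mass at least $\delta$ to $B_R\cap\{\rho_{k-1}\le K/2\}$. Apply (13) to its restriction to this set. If $\varepsilon\le\min(1/A,c\delta)$, then step $k$ is active with conditional probability at least $c\delta^2/A$. So the event to be excluded has probability at most $CA/(\delta^2\log(1/\varepsilon))$. This is at most $\delta$ for small $\varepsilon$, which proves the theorem with the constant $c_1$. ∎

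*Proof of Proposition 2.4.* Let $x_n\sim\mu$ be independent of the run, and put $x_{k-1}=g_k^{-1}(x_k)$. Write $a_k,w_k,\ell_k$ for the sign, direction and affine function of step $k$. Then $x_k$ is independent of $\theta_k$, and
$$\log\frac{\rho_\mu(x_n)}{\rho_n(x_n)}=\frac{|x_0|^2-|x_n|^2}2+\sum_{k=1}^n\log\big(1+\eta_ka_k\mathbf 1_{\{\ell_k(x_k)>0\}}\big).$$
Each term of the sum has nonpositive mean. Moreover,
$$x_{k-1}=x_k-\frac{\eta_ka_k}{1+\eta_ka_k}\,\ell_k(x_k)_+\,w_k ,$$
and the fraction has mean and second moment $O(\eta_k^2)$. Hence $1+\mathbb E|x_{k-1}|^2\le(1+C\eta_k^2)(1+\mathbb E|x_k|^2)$. So $\mathbb E|x_0|^2$ is bounded uniformly in $n$. ∎

## B Proof of results in Section 3

Constants may now depend on $\mu,\nu_0,R_0,\gamma$ and $\eta_*$. Let
$$V(x)=\mathbb E_{Q_H}\big[\mathbf 1_{\{b>R_0\}}\ell(x)_+^2/2\big].$$
This function is convex and vanishes on $B_{R_0}$. It satisfies $\Delta V\le1$ and $x\cdot\nabla V\ge V\ge\max(0,c|x|^2-C)$. For a probability measure $\nu$ with finite second moment $m(\nu)$, put
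$$f_{h,\nu}=\kappa_h*(\mu-\nu)-V,\qquad I_h(\nu)=\|\nabla(\varphi_h*\nu)\|_2^2,\qquad D_h(\nu)=\int|\nabla f_{h,\nu}|^2d\nu .$$

**Lemma B.1.** *If $h_j\to0$, $\sup_jI_{h_j}(\nu^j)<\infty$ and $D_{h_j}(\nu^j)\to0$, then $W_1(\mu,\nu^j)\to0$.*

*Proof.* Write $h=h_j$ and $\rho^j=\varphi_h*\nu^j$. By Nash's inequality, the densities $\rho^j$ are bounded in $H^1$. Symmetrization and the bound $-z\cdot\nabla\kappa_h(z)\le C\kappa_{2h}(z)$ give
$$-\int x\cdot\nabla(\kappa_h*\nu^j)\,d\nu^j\le C\|\varphi_{2h}*\nu^j\|_2^2\le C .$$
Also $|\nabla(\kappa_h*\mu)|\le\|\nabla\rho_\mu\|_\infty$. Integrating $x\cdot\nabla f_{h,\nu^j}$ against $\nu^j$ therefore yields
$$c\,m(\nu^j)-C\le\int x\cdot\nabla V\,d\nu^j\le C+C\sqrt{m(\nu^j)} .$$
So the second moments are bounded. Along a subsequence, $\nu^j$ converges in $W_1$ to a probability density $\rho$, and $\rho^j\to\rho$ weakly in $H^1$ and strongly in $L^2_{\rm loc}$. It suffices to show that any such limit equals $\rho_\mu$.

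Let $v$ be a smooth compactly supported vector field. Then $|\varphi_h*(v\nu^j)-v\rho^j|\le C_vh\,\varphi_{2h}*\nu^j$, so $\varphi_h*(v\nu^j)\to v\rho$ in $L^2$. Consider the identity
$$\int v\cdot\nabla f_{h,\nu^j}\,d\nu^j=\int\big(\varphi_h*(v\nu^j)\big)\cdot\nabla(\varphi_h*\mu-\rho^j)\,dx-\int v\cdot\nabla V\,d\nu^j .$$
The left side tends to zero by the Cauchy–Schwarz inequality. Passing to the limit on the right gives $\rho\,\nabla(\rho_\mu-\rho-V)=0$ almost everywhere.

Hence $e=(\rho-\rho_\mu)_+\in H^1$ satisfies $\nabla e=-\mathbf 1_{\{e>0\}}\nabla V$. So $e$ is constant on $B_{R_0}$ and nonincreasing along almost every ray from the origin. If the constant were positive, then $\int_{B_{R_0}}\rho>1$. Thus $e=0$, which means $\rho\le\rho_\mu$. Both are probability densities, so they are equal. ∎

*Proof of Theorem 3.1.* Write $P_k$ for a quantity of the form $C\log^C(k+2)$, which may change from line to line. Put $\tau_k=\eta_kk^{-5\zeta}$. Since $6\zeta\le\min(\gamma,1-\gamma)$,
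$$\eta_k^2\le\tau_kk^{-\zeta},\qquad \sum_{k\le n}\tau_k\le Cn\tau_n,\qquad 1+\sum_{k\le n}\tau_kk^{-\zeta}\le P_n\,n^{1-\zeta}\tau_n .\tag{16}$$

**The mean update.** The function $t^3|t|^{d-1}e^{-t^2}$ has four integrable weak derivatives, so $|u_1'''(v)|\le C(1+|v|)^{-4}$. Since $u_h(v)=h^{-d}u_1(v/h)$, it follows for $h\le1$ that
$$|\Xi_h(y;H)|\le Ch^{-d-3}(1+|y|)^4 .$$
The expression (5) is thus at most $P_kk^{-\zeta}$ in absolute value, and clipping stops after some deterministic step $k_0$. The second moment and the entropy have finite expectations after any finite number of steps. We may therefore restrict attention to $k\ge k_0$.

Two integrations by parts give $u_h'(v)=\int u_h'''(b)(v-b)_+\,db$. Consequently,
$$\nabla\kappa_h(x-y)=\mathbb E_{Q_H}\big[\Xi_h(y;H)\,\ell(x)_+\,w\big].$$
Write $h=h_k$ and $\nu=\nu_{k-1}$, and let $\xi(x)=g_k(x)-x$. Conditionally on the past,
$$\mathbb E\,\xi=\tau_k\nabla(f_{h,\nu}+e_k),\qquad \mathbb E\operatorname{div}\xi=\tau_k\Delta(f_{h,\nu}+e_k),\qquad \mathbb E|\xi(x)|^2\le C\eta_k^2(1+|x|^2),$$
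where $e_k=\kappa_h*(\nu|_{\{|y|>R_k\}})$. By Chebyshev's inequality,
$$\|\nabla e_k\|_\infty^2+\|\Delta e_k\|_\infty\le P_k\,m(\nu)\,k^{-2\zeta}.\tag{17}$$

**Second moment.** The kernel terms in $f_{h,\nu}+e_k$ have gradients bounded by $P_k$, and $x\cdot\nabla V\ge c|x|^2-C$. Using (16), for large $k$ we get
$$\mathbb E\,m(\nu_k)\le(1-c\tau_k)\,\mathbb E\,m(\nu_{k-1})+P_k\tau_k .$$
By induction, $\mathbb E\,m(\nu_k)\le P_k$.

**Entropy.** Let $\mathrm{Ent}_k=\int\rho_k\log\rho_k$. The matrix $D\xi$ has rank at most one, so $\det Dg_k=1+\operatorname{div}\xi$. Also $|\operatorname{div}\xi|\le\eta_k$. Hence
$$\mathrm{Ent}_k\le\mathrm{Ent}_{k-1}-\int\operatorname{div}\xi\,d\nu+\eta_k^2 .$$
Integration by parts gives
$$\int\Delta f_{h,\nu}\,d\nu\ge\int\nabla(\varphi_h*\nu)\cdot\nabla\big(\varphi_h*(\nu-\mu)\big)\,dx-1\ge\tfrac12I_h(\nu)-\tfrac12\|\nabla\rho_\mu\|_2^2-1 .$$
With (16) and (17), this yields
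$$\mathbb E\,\mathrm{Ent}_k\le\mathbb E\,\mathrm{Ent}_{k-1}-\tfrac12\tau_k\,\mathbb EI_{h_k}(\nu_{k-1})+C\tau_k .$$
Comparison with a standard Gaussian gives $\mathrm{Ent}_n\ge-C-m(\nu_n)/2$. Summing over $k$, and using (16) and $\tau_k\ge\tau_n$, we obtain
$$\sup_n\frac1n\sum_{k=k_0}^n\mathbb EI_{h_k}(\nu_{k-1})<\infty .\tag{18}$$

**Energy.** Let
$$\mathcal E_h(\nu)=\tfrac12\|\varphi_h*(\nu-\mu)\|_2^2+\int V\,d\nu\ge0 .$$
The Hessians of $\kappa_h$ and $V$ are bounded by $P_k$, so Taylor's formula gives
$$\mathcal E_h(\nu_k)\le\mathcal E_h(\nu)-\int\nabla f_{h,\nu}\cdot\xi\,d\nu+P_k\int|\xi|^2d\nu .$$
Taking expectations, and using (16), (17) and the second moment bound,
$$\mathbb E\,\mathcal E_{h_k}(\nu_k)\le\mathbb E\,\mathcal E_{h_k}(\nu_{k-1})-\tfrac12\tau_k\,\mathbb ED_{h_k}(\nu_{k-1})+P_k\tau_kk^{-\zeta}.$$
The bandwidth is constant on each of $O(\log n)$ intervals of steps, and the expected energy at the start of each interval is at most $P_n$. Summing over these intervals and using (16),
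$$\frac1n\sum_{k=k_0}^n\mathbb ED_{h_k}(\nu_{k-1})\le P_n\,n^{-\zeta}\to0 .\tag{19}$$

**Conclusion.** By Lemma B.1, for all $\delta,A>0$ there is $\delta'>0$ such that the three conditions $h\le\delta'$, $I_h(\nu)\le A$ and $D_h(\nu)\le\delta'$ imply $W_1(\mu,\nu)\le\delta$. Apply this with $h=h_{N+1}$ and $\nu=\nu_N$. By (18), (19) and Markov's inequality,
$$\limsup_{n\to\infty}\mathbb P\big(W_1(\mu,\nu_N)>\delta\big)\le C/A .$$
Letting $A\to\infty$ completes the proof. ∎
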